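# Exponential Family Channels: On When a Linear Conditional Mean Forces a Conjugate Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate prior makes the conditional mean estimator in an exponential family linear. This work asks for which families the converse holds, in any dimension and for any slope matrix. There are two main results. The first shows that, when the support is semialgebraic, the converse holds if and only if the support has an interior point. For example, linear shrinkage of a $p\times p$ sample covariance matrix characterizes the inverse Wishart prior if and only if there are at least $p$ samples. The second result concerns count channels. For a scalar channel with generating function $L$, the converse holds if and only if $\int_1^\infty t^{-3/2}\log L(t)\,dt=\infty$. The same test, applied to each coordinate, decides all vector channels whose interaction grows at most linearly. In the positive cases, all priors with a linear estimator are classified, including the degenerate ones.

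## I. Introduction

Suppose that an input $X$ is observed through an output $Y$ whose conditional law belongs to a natural exponential family, and let $U=\mathbb E[Y|X]$ be the mean parameter. The objective is to find the priors for which

$$\mathbb E[U|Y]=\mathsf HY+c\quad\text{a.s.}\tag{1}$$

for some matrix $\mathsf H$ and vector $c$.

Diaconis and Ylvisaker [2] showed that conjugate priors satisfy (1) with $\mathsf H=h\mathsf I$. For such slopes they proved the converse when the support of $Y$ contains an open set, and for scalar counts whose natural parameter is bounded above. The scalar Poisson case is due to Johnson [3], and Chou [4] added further scalar families, including the hyper-Poisson. The converse is well known to fail for the binomial family, where (1) imposes only finitely many constraints.

Dytso, Fauß and Poor [1] allowed an arbitrary $\mathsf H$ in the vector Poisson channel. They showed that $\mathsf H$ must be diagonal and the prior a product of gamma laws, in contrast with Gaussian noise. Matrix slopes also appear in credibility theory [5] and in the study of admissible Poisson estimators [6].

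These results leave out two large classes of channels. The first consists of continuous observations whose sufficient statistic lies on a lower-dimensional set, as in covariance estimation with fewer samples than variables. The second consists of general counts with an unbounded parameter. This work gives exact criteria in both classes and shows that the converse can fail in each.

The new content is these criteria and the non-conjugate priors behind them. Several tools are classical. The reduction of (1) to a differential equation is from [2], and the use of the symmetry of a Hessian is from [1]. Section V adapts the arguments of Carleman and Krein for the moment problem [8], one coordinate at a time as in [9]. The dimension count in Lemma 3 is modeled on the proof that a domain of polynomial growth satisfies the Ore condition [10].

Section II describes the model and Section III states the results. Sections IV and V prove Theorems 1 and 2. Section VI discusses consequences, and the Appendix proves Theorem 3.

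*Notation.* $\mathbb Z_+=\{0,1,\dots\}$, $e_i$ is the $i$-th unit vector, and multi-index notation is used. The Laplace transform of a measure or distribution $\alpha$ is $\hat\alpha(y)=\int e^{x\cdot y}\alpha(dx)$. Absolutely continuous measures are identified with their densities. The constant $C$ may change from line to line.

## II. Exponential Family Noise Model

Let $\mu$ be a measure on $\mathbb R^n$ whose support $\mathcal S$ lies in no affine hyperplane. Put $\psi(x)=\log\int e^{x\cdot y}\mu(dy)$. As in [2], we assume that $\Theta=\{\psi<\infty\}$ is non-empty and open. The channel is

$$P_{Y|X=x}(dy)=e^{x\cdot y-\psi(x)}\mu(dy),\qquad x\in\Theta,$$

so that $U=\nabla\psi(X)$. The function $\psi$ is analytic with positive definite Hessian, and $\nabla\psi$ is a diffeomorphism from $\Theta$ onto the interior $\mathcal M$ of the convex hull of $\mathcal S$ [7].

A *prior* is a law of $X$ on $\Theta$ with $\mathbb E\|U\|<\infty$. It is *non-degenerate* if $U$ is not concentrated on an affine hyperplane.

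For $\kappa>0$ and $u\in\mathcal M$, the *conjugate prior* $\mathsf{Con}(\kappa,u)$ has density proportional to $e^{\kappa(u\cdot x-\psi(x))}$. By [2, Thms. 1 and 2], this density is normalizable, $\mathbb E[U]=u$, and $\mathbb E[U|Y]=(Y+\kappa u)/(1+\kappa)$.

A *splitting* is an invertible change of coordinates $y\mapsto\mathsf Ty$, $x\mapsto\mathsf T^{-T}x$ after which $\mu=\mu_1\otimes\cdots\otimes\mu_m$. The case $m=1$ is allowed. A *product conjugate prior* is a prior of the form $\bigotimes_j\mathsf{Con}(\kappa_j,u_j)$ in some splitting. It satisfies (1) with

$$\mathsf H=\mathsf T^{-1}\operatorname{diag}\Big(\frac{\mathsf I}{1+\kappa_1},\dots,\frac{\mathsf I}{1+\kappa_m}\Big)\mathsf T,\qquad c=(\mathsf I-\mathsf H)\mathbb E[U].\tag{2}$$

## III. Main Results

We address three questions.

1. For which channels does (1) force a product conjugate prior?
2. How badly can this conclusion fail in the other channels?
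3. Which further solutions appear when the prior is degenerate?

**Definition 1.** A channel is *rigid* if every non-degenerate prior satisfying (1) is a product conjugate prior.

A channel is *flexible* if, for every conjugate prior $\pi_0$ and every integer $r\ge1$, there is a prior $\pi\ne\pi_0$ such that:

- $d\pi/d\pi_0$ is bounded away from $0$ and $\infty$;
- $Y$ has the same law under $\pi$ and $\pi_0$;
- the conditional moments of $U$ given $Y$ of order at most $r$ agree under $\pi$ and $\pi_0$ whenever they exist.

In a rigid channel, the estimators realized by non-degenerate priors are exactly those in (2). A flexible channel is not rigid, since by (2) the only product conjugate prior with the same estimator as $\pi_0$ is $\pi_0$.

### A. Necessary and Sufficient Conditions for Algebraic Supports

An *exponential polynomial* is a real polynomial in $y_1,\dots,y_n,e^{v_1\cdot y},\dots,e^{v_q\cdot y}$, where $v_j\in\mathbb R^n$. A set is *elementary* if it is a finite Boolean combination of sets $\{P>0\}$ with $P$ an exponential polynomial. It is *semialgebraic* if ordinary polynomials suffice.

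**Theorem 1.** *Suppose that $\mathcal S$ is semialgebraic, or that $\mathcal S$ is elementary and $\Theta$ contains arbitrarily large balls. Then the channel is rigid if and only if $\mathcal S$ has an interior point. Otherwise it is flexible.*

*The "if" part holds for every $\mathcal S$. If $\mathcal S$ is semialgebraic with empty interior, the prior $\pi$ in Definition 1 can be taken at total variation distance arbitrarily close to $1$ from $\pi_0$.*

### B. Necessary and Sufficient Conditions for Count Channels

A *count channel* has $\mu=\sum_{k\in\mathbb Z_+^n}w_k\delta_k$ with all $w_k>0$, normalized so that $w_0=1$. For $v\in\mathbb Z_+^n\setminus\{0\}$, define

$$L(t_1,\dots,t_n)=\sum_kw_kt^k,\qquad L_v(t)=\sum_{j\ge0}w_{jv}t^j,\qquad J(G)=\int_1^\infty\frac{\log G(t)}{t^{3/2}}\,dt.$$

Infinite values are allowed. In particular, $J(G)=\infty$ when $G$ has a finite radius of convergence.

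**Theorem 2.** *Consider a count channel.*

*(a) If $J(L_v)=\infty$ for $n$ linearly independent vectors $v$, the channel is rigid.*

*(b) If $J(G)<\infty$, where $G$ is obtained from $L$ by fixing all arguments but one at positive values, the channel is flexible.*

*(c) Suppose that $n=1$, or more generally that*

$$w_k\le C^{|k|}\prod_{i=1}^nw_{k_ie_i}\quad\text{for all }k.\tag{3}$$

*Then the channel is rigid if and only if $J(L_{e_i})=\infty$ for every $i$. Otherwise it is flexible.*

Condition (3) permits independent coordinates, arbitrary repulsive interactions, and attractive interactions of linear growth.

### C. Degenerate Priors

Let $x_0\in\Theta$, and let $\mathsf B$ be a $d\times n$ matrix of rank $d$, where $0\le d\le n$. The slice $\Theta_0=\Theta\cap\{x_0+\mathsf B^T\eta:\eta\in\mathbb R^d\}$ is *flat* if $\nabla\psi(\Theta_0)$ lies in an affine subspace of dimension $d$. The *reduced channel* from $\eta$ to $\mathsf BY$ is an exponential family with cumulant function $\psi(x_0+\mathsf B^T\eta)$.

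**Theorem 3.** *Suppose that $\mathcal S$ has an interior point, or that the hypothesis of Theorem 2(a) holds. A prior satisfies (1) if and only if it is concentrated on a flat slice and is a product conjugate prior for the reduced channel. For $d=0$, this means a point mass.*

## IV. Proof of Theorem 1

Consider functions of the form

$$F(y)=\hat\alpha_0(y)+\sum_{i=1}^ny_i\hat\alpha_i(y),\tag{4}$$

where each $e^{\psi}\alpha_i$ is a finite signed measure on $\Theta$. By Tonelli's theorem, the integrals converge absolutely for $\mu$-almost every $y$. They also converge for every $y\in\mathcal M$, because the concave function $x\cdot y-\psi(x)$ then has a critical point and is bounded above. Hence $F$ is analytic on $\mathcal M+i\mathbb R^n$.

Call the channel *determining* if every such $F$ that vanishes $\mu$-a.e. vanishes on $\mathcal M$. If $\mathcal S$ contains an open ball, the channel is determining: the ball lies in $\mathcal M$, and $F$ vanishes on a dense subset of it.

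For a prior $\pi$, put $\rho=e^{-\psi}\pi$. By Bayes' rule, (1) says that

$$F(y)=\int\big(\nabla\psi(x)-\mathsf Hy-c\big)e^{x\cdot y}\rho(dx)\tag{5}$$

vanishes $\mu$-a.e. Each component of (5) has the form (4). The next lemma therefore shows that determining channels are rigid, which proves the "if" part of Theorem 1.

### A. Conditions on $\mathsf H$ and $c$

**Lemma 1.** *Suppose that (1) holds and that (5) vanishes on $\mathcal M$. Then, in the sense of distributions on $\Theta$,*

$$\mathsf H\nabla\rho+(\nabla\psi-c)\rho=0.\tag{6}$$

*If the prior is non-degenerate, it is a product conjugate prior.*

*Proof.* Fix $y\in\mathcal M$ and let $\rho_y=e^{x\cdot y}\rho$, a finite measure. The function $\xi\mapsto F(y+i\xi)$ is the Fourier transform of

$$(\nabla\psi-\mathsf Hy-c)\rho_y+\mathsf H\nabla\rho_y,$$

and it vanishes by analyticity. Since $\nabla\rho_y=e^{x\cdot y}(y\rho+\nabla\rho)$, this gives (6).

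Now let the prior be non-degenerate. If $v^T\mathsf H=0$, then (6) gives $v\cdot U=v\cdot c$ a.s., so $v=0$. Thus $\mathsf H$ is invertible, and

$$\nabla\rho=-\mathsf H^{-1}(\nabla\psi-c)\rho.$$

Each use of this equation raises the local Sobolev regularity of $\rho$ by one, so $\rho$ is smooth. Along every segment in $\Theta$ it solves a linear homogeneous differential equation. Since $\rho\ne0$, it is positive everywhere.

Let $\mathsf V(x)=\nabla^2\psi(x)$. The Hessian of $-\log\rho$ is $\mathsf H^{-1}\mathsf V(x)$. Its symmetry gives

$$\mathsf H\mathsf V(x)=\mathsf V(x)\mathsf H^T,\qquad x\in\Theta.\tag{7}$$

Fix $x_0\in\Theta$ and change coordinates so that $\mathsf V(x_0)=\mathsf I$. Then $\mathsf H$ is symmetric. After a rotation, $\mathsf H=\operatorname{diag}(h_1\mathsf I_{n_1},\dots,h_m\mathsf I_{n_m})$ with distinct non-zero $h_j$. By (7), every $\mathsf V(x)$ is block diagonal.

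Consequently, the moment generating function $e^{\psi(x_0+s)-\psi(x_0)}$ factors over the blocks for $s$ near $0$. So $P_{Y|X=x_0}$ is a product measure, and so is $\mu$. We have found a splitting. Writing $\psi=\sum_j\psi_j(x_j)$ in block notation and integrating (6), we obtain

$$\pi(x)\propto\prod_j\exp\Big(\frac{c_j\cdot x_j}{h_j}-\frac{1-h_j}{h_j}\psi_j(x_j)\Big).\tag{8}$$

It remains to locate the parameters. For $y\in\mathcal M$, let $Q_y$ be $\rho_y$ normalized to mass one. Then $\int\nabla\psi_j\,dQ_y=h_jy_j+c_j$. Taking the divergence in $y_j$ and using the convexity of $\psi_j$,

$$n_jh_j=\tfrac12\iint\big(\nabla\psi_j(x_j)-\nabla\psi_j(x_j')\big)\cdot(x_j-x_j')\,Q_y(dx)Q_y(dx')\ge0.$$

Hence $h_j>0$.

By (1) and the invertibility of $\mathsf H$, the output $Y$ is integrable. Put $u=\mathbb E[Y]=\mathbb E[U]\in\mathcal M$, so that $c_j=(1-h_j)u_j$. Let $Y'$ be one coordinate of $Y-u$ in block $j$, and let $U'$ be the same coordinate of $U-u$. Jensen's inequality, applied given $Y$ and then given $X$, yields

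$$\mathbb E\sqrt{1+(h_jY')^2}\le\mathbb E\sqrt{1+U'^2}<\mathbb E\sqrt{1+Y'^2}.$$

The second inequality is strict because $Y'$ is not constant given $X$. Hence $h_j<1$, and (8) is $\bigotimes_j\mathsf{Con}\big((1-h_j)/h_j,\,u_j\big)$. ∎

### B. Supports with Empty Interior

Fix a conjugate prior $\pi_0$ and an order $r$, and put $\rho_0=e^{-\psi}\pi_0$. Let $f_1=1,f_2,\dots,f_\ell$ be the monomials of degree at most $r$ in the components of $\nabla\psi$.

**Lemma 2.** *Let $g$ be a function that is not zero a.e., with $g/\rho_0$ bounded and $\inf g/\rho_0>-1$. Suppose that*

$$\int f_j(x)e^{x\cdot y}g(x)\,dx=0,\qquad y\in\mathcal S,\quad 1\le j\le\ell.\tag{9}$$

*Then $\pi=e^\psi(\rho_0+g)$ has the properties in Definition 1.*

*Proof.* The output density with respect to $\mu$ is $\hat\rho_0+\hat g$, which equals $\hat\rho_0$ on $\mathcal S$. Integrating against $\mu$ shows that $\pi$ has mass one. The numerators in Bayes' rule for the conditional moments are unchanged by (9). ∎

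The condition $\inf g/\rho_0>-1$ can always be arranged by scaling $g$. If a polynomial $P$ vanishes on $\mathcal S$, then $g=P(-\nabla)\chi$ satisfies (9) for $j=1$, for any test function $\chi$. The difficulty is to satisfy all $\ell$ conditions at once, since $\nabla\psi$ need not be algebraic. We show that each condition uses up only a small fraction of a suitable finite-dimensional space.

**Lemma 3.** *Suppose that an exponential polynomial $P\not\equiv0$ vanishes on $\mathcal S$. If $P$ is not a polynomial, suppose also that $\Theta$ contains arbitrarily large balls. Then (9) has a non-zero solution $g\in C_c^\infty(\Theta)$.*

*Proof.* Let $P$ have degree $d_0$ in $y,e^{v_1\cdot y},\dots,e^{v_q\cdot y}$, with $q=0$ in the polynomial case. Let $\mathcal V_d$ be the space of functions given by polynomials of degree at most $d$ in these quantities, and let $D_d=\dim\mathcal V_d$.

Multiplication by $P$ maps $\mathcal V_{d-d_0}$ injectively into $\mathcal V_d$. Hence the functions in $\mathcal V_d$ that vanish on $\mathcal S$ form a subspace of codimension at most $D_d-D_{d-d_0}$. We can fix $d$ such that

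$$\ell\,(D_d-D_{d-d_0})<D_d.\tag{10}$$

Otherwise $D_d$ would grow exponentially, whereas $D_d\le(d+1)^{n+q}$.

Let $\mathcal E$ be the span of the distributions $\partial^\beta\delta_\gamma$, where $\gamma=\sum_ik_iv_i$ with $k\in\mathbb Z_+^q$ and $|\beta|+|k|\le d$. The Laplace transform is a bijection from $\mathcal E$ onto $\mathcal V_d$. There is a non-empty connected open set $O$ such that $O+\gamma\subset\Theta$ for each of these finitely many $\gamma$. When $q=0$, take $O=\Theta$.

For $\xi\in O$, Leibniz's rule shows that multiplication by $f_j(\xi+\cdot)$ maps $\mathcal E$ into itself. Its matrix is analytic in $\xi$. Impose on $\Lambda\in\mathcal E$ the conditions

$$\text{the Laplace transform of }f_j(\xi+\cdot)\Lambda\text{ vanishes on }\mathcal S,\qquad1\le j\le\ell.\tag{11}$$

By (10), this is a homogeneous linear system with fewer equations than unknowns, and its coefficients are analytic in $\xi$. Choose a minor of maximal size that is not identically zero. Cramer's rule, with that minor cleared from the denominators, gives a solution

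$$\Lambda_\xi=\sum_{\beta,\gamma}a_{\beta,\gamma}(\xi)\,\partial^\beta\delta_\gamma$$

that is analytic on $O$ and not identically zero.

For $\chi\in C_c^\infty(O)$, define

$$g(x)=\sum_{\beta,\gamma}\partial^\beta(\chi a_{\beta,\gamma})(x-\gamma).\tag{12}$$

Then $g\in C_c^\infty(\Theta)$. For every smooth $\varphi$ on $\Theta$, integration by parts gives

$$\int\varphi g\,dx=\int\chi(\xi)\,\big\langle\Lambda_\xi,\varphi(\xi+\cdot)\big\rangle\,d\xi.$$

For $\varphi(x)=f_j(x)e^{x\cdot y}$ with $y\in\mathcal S$, the bracket vanishes by (11). This proves (9).

Finally, choose $\xi_0$ and $\varphi$ for which the bracket is positive at $\xi_0$. A non-zero $\chi\ge0$ supported near $\xi_0$ then gives $g\ne0$. ∎

Suppose that $\mathcal S$ has empty interior and is a Boolean combination of sets $\{P_i>0\}$, with every $P_i\not\equiv0$. A point of $\mathcal S$ at which no $P_i$ vanishes would be an interior point. So $P=\prod_iP_i$ vanishes on $\mathcal S$. Lemmas 2 and 3 now show that the channel is flexible.

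### C. Distance from the Conjugate Prior

In the semialgebraic case, (12) reads $g=\mathcal D\chi$, where $\mathcal D$ is a non-zero differential operator with analytic coefficients on $\Theta$. Let $m$ be its order. Choose $\omega\ne0$ so that

$$p(x)=\sum_{|\beta|=m}a_{\beta,0}(x)\omega^\beta$$

is not identically zero. The zero set of $p$ is then Lebesgue null.

Given $0<\epsilon<1$, take $\chi_0\in C_c^\infty(\{p\ne0\})$ with $0\le\chi_0\le1$ and $\int\chi_0\,d\pi_0\ge1-\epsilon$. Let $b\ge0$ be smooth and $1$-periodic, with mean one, supported on a fraction $\epsilon$ of each period. The function $\Phi=(1-\epsilon)(b-1)$ has mean zero, so $\Phi=\Psi^{(m)}$ for some periodic $\Psi$. As $\lambda\to\infty$,

$$g_\lambda=\mathcal D\Big(\frac{\chi_0\rho_0}{\lambda^mp}\Psi(\lambda\omega\cdot x)\Big)=\chi_0\rho_0\,\Phi(\lambda\omega\cdot x)+O(1/\lambda)$$

uniformly, and $g_\lambda$ is supported in the support of $\chi_0$.

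Since $\Phi\ge-1+\epsilon$, Lemma 2 applies for large $\lambda$. The total variation distance from $\pi_0$ is

$$\frac12\int e^\psi|g_\lambda|\,dx\ \longrightarrow\ \frac12\int\chi_0\,d\pi_0\int_0^1|\Phi|\ \ge\ (1-\epsilon)^3.$$

This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

We use two classical facts.

- **(F1)** [8] If $R$ is bounded and analytic on $\operatorname{Re}\zeta\ge1$ and $\int_{\mathbb R}\frac{\log|R(1+is)|}{1+s^2}\,ds=-\infty$, then $R\equiv0$.
- **(F2)** [11, Thm. XII] If $0\le W\in L^2(\mathbb R)$ and $\int_{\mathbb R}\frac{|\log W(s)|}{1+s^2}\,ds<\infty$, then some function of modulus $W$ has a Fourier transform that vanishes on $(-\infty,0)$.

### A. Divergent Integrals

We show that the channel in (a) is determining. Let $F$ be as in (4), and put $\gamma=\sum_i|\alpha_i|$, which we may assume is non-zero. Then

$$\sum_kw_k\hat\gamma(k)=\int e^\psi d\gamma<\infty.\tag{13}$$

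So $\hat\gamma$ is finite on $\mathbb Z_+^n$, and by convexity on $[0,\infty)^n$.

**Lemma 4.** *Let $y\in[0,\infty)^n$ and $J(L_v)=\infty$. If $F(y+zv)=0$ for all $z\in\mathbb Z_+$, then the same holds for all real $z\ge0$.*

*Proof.* Put $m_j=\hat\gamma(jv)$. The substitution $t=e^{x\cdot v}$ gives

$$F(y+zv)=\int t^z\,d\sigma_0+z\int t^z\,d\sigma_1,$$

where $\sigma_0,\sigma_1$ are signed measures on $(0,\infty)$. By the Cauchy–Schwarz inequality, their $k$-th absolute moments are at most

$$C\hat\gamma(y+kv)\le C\,\hat\gamma(2y)^{1/2}m_{2k}^{1/2}.$$

Next,

$$\frac{F(y+zv)}{1+z}=\int t^z\,d\sigma_1+\int\!\!\int_0^1(st)^z\,ds\,d(\sigma_0-\sigma_1)(t)=\int t^z\,d\sigma$$

for a signed measure $\sigma$ on $(0,\infty)$. For all $k\in\mathbb Z_+$, it satisfies $\int t^kd\sigma=0$ and $\int t^kd|\sigma|\le Cm_{2k}^{1/2}$. It suffices to show that $\sigma=0$.

For $\operatorname{Re}\zeta>0$, define

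$$R(\zeta)=\int\frac{d\sigma(t)}{t+\zeta^2}=\int\frac{(-t/\zeta^2)^k}{t+\zeta^2}\,d\sigma(t).$$

The two integrals agree because their integrands differ by a polynomial in $t$. On $\operatorname{Re}\zeta\ge1$ we have $|t+\zeta^2|=|\zeta+i\sqrt t|\,|\zeta-i\sqrt t|\ge1$. So $R$ is bounded there, and

$$|\zeta|^{4k}|R(\zeta)|^2\le Cm_{2k}.$$

The sequence $m_j$ is log-convex, so $m_j\le(m_0/m_1)m_{j+1}$. Therefore $|\zeta|^{2j}|R(\zeta)|^2\le C|\zeta|^2m_j$ for every $j$, even or odd. Multiplying by $w_{jv}$, summing, and using (13), we obtain

$$|R(\zeta)|^2\le\frac{C|\zeta|^2}{L_v(|\zeta|^2)},\qquad\operatorname{Re}\zeta\ge1.$$

Since $\int_1^\infty s^{-2}\log L_v(s^2)\,ds=\frac12J(L_v)=\infty$, (F1) gives $R\equiv0$. The Stieltjes transform is injective, so $\sigma=0$. ∎

Suppose that $F$ vanishes on $\mathbb Z_+^n$, and let $v_1,\dots,v_n$ be the vectors in (a). Applying Lemma 4 to each in turn shows that $F(\sum_iz_iv_i)=0$ for all real $z_i\ge0$. This cone has interior points, so $F$ vanishes on $\mathcal M$. The channel is determining, and Lemma 1 proves (a).

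### B. Convergent Integrals

We may assume that $G(t)=L(t,a_2,\dots,a_n)$ with all $a_i>0$. Since $G$ is increasing and $J(G)<\infty$, it is finite everywhere. Let $\pi_0=\mathsf{Con}(\kappa,u)$, put $K=r+1+\kappa$, and set

$$W(s)=e^{-(\log|s|)^2}G(2s^2)^{-K}.$$

This function satisfies the hypotheses of (F2). Let $\Omega$ be the resulting function, with $|\Omega|=W$.

All absolute moments of $\Omega$ are finite, so its Fourier transform is smooth. The transform vanishes on a half-line ending at $0$, so every moment of $\Omega$ is zero. Moreover, $\Omega(s)+\Omega(-s)$ is not zero a.e., because the transforms of the two terms live on opposite half-lines.

Let $\phi$ be a non-zero real or imaginary part of this even function, and put $\tau(x_1)=e^{x_1/2}\phi(e^{x_1/2})$. Then

$$\int e^{kx_1}\tau(x_1)\,dx_1=0\quad(k\in\mathbb Z_+),\qquad|\tau(x_1)|\le2e^{x_1/2-x_1^2/4}G(2e^{x_1})^{-K}.\tag{14}$$

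Let $\mathcal Q=\{x:a_i/4\le e^{x_i}\le a_i/2\text{ for }i\ge2\}$, which is contained in $\Theta$, and define

$$g(x)=e^{r\psi(x)}\tau(x_1)1_{\mathcal Q}(x).$$

Since $k_i\le2^{|k|}$, both $e^\psi$ and each $\partial_ie^\psi$ are at most $G(2e^{x_1})$ on $\mathcal Q$. As $\rho_0\propto e^{\kappa u\cdot x-(1+\kappa)\psi}$, the bound in (14) shows that $g/\rho_0$ is bounded.

For $|\beta|\le r$ and $y\in\mathbb Z_+^n$, the function

$$(\nabla\psi)^\beta e^{r\psi}e^{x\cdot y}=(\nabla e^\psi)^\beta\,e^{(r-|\beta|)\psi}e^{x\cdot y}$$

is a power series in $e^{x_1},\dots,e^{x_n}$ with non-negative coefficients. On $\mathcal Q$ it is at most $G(2e^{x_1})^re^{x\cdot y}$. By (14), it can be integrated against $\tau1_{\mathcal Q}$ term by term, and every term gives zero. Thus (9) holds, and Lemma 2 proves (b).

### C. The Exact Criterion

If every $J(L_{e_i})$ is infinite, (a) applies. Suppose instead that $J(L_{e_1})<\infty$, say. Condition (3) gives $L(t)\le\prod_iL_{e_i}(Ct_i)$. Each $L_{e_i}$ has a positive radius of convergence, because $\Theta\ne\emptyset$. For small $a_2,\dots,a_n>0$, the function $G(t)=L(t,a_2,\dots,a_n)$ is therefore at most a constant multiple of $L_{e_1}(Ct)$. Hence $J(G)<\infty$ and (b) applies. ∎

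## VI. Concluding Remarks

In a determining channel, the law of $Y$ determines the prior, as one sees by applying the definition to the difference of two priors. In a flexible channel it does not. Hence, under the hypotheses of Theorem 1 or Theorem 2(c), *linearity forces conjugacy exactly when the output law determines the input law.*

### A. On the Number of Samples

The sum of $N$ conditionally independent outputs is again a channel. Its support is the closure of the $N$-fold sum $\mathcal S+\dots+\mathcal S$.

**Corollary 1.** *With $N$ samples, each channel below is rigid under the stated condition and flexible otherwise.*

| Model | Rigid if and only if |
|---|---|
| $\mathcal N(0,\Sigma)$ on $\mathbb R^p$ | $N\ge p$ |
| $\mathcal N(m,\Sigma)$ on $\mathbb R^p$, both parameters unknown | $N\ge p+1$ |
| Centered Gaussian graphical model | $N\ge$ the generic completion rank of the graph |
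| von Mises–Fisher on the sphere in $\mathbb R^p$, $p\ge2$ | $N\ge2$ |
| Gamma, beta or Dirichlet, all parameters unknown | $N\ge2$ |

*Proof.* In the Gaussian rows, the support is the closure of the image of a polynomial map, so it is semialgebraic. The scatter matrix has generic rank $\min(N,p)$, or $\min(N-1,p)$ after centering. This gives the first two rows. The generic completion rank [12] is the least $N$ for which the diagonal and edge entries of the scatter matrix satisfy no polynomial relation. This gives the third row.

In the last two rows, the one-sample supports are $\{\|y\|^2=1\}$, $\{y_1=e^{y_2}\}$ and $\{\sum_ie^{y_i}=1\}$, and $\Theta$ contains an orthant. Each of these hypersurfaces has two non-parallel tangent hyperplanes, so its sum with itself has interior points. ∎

The covariance channel has no non-trivial splitting when $N\ge p\ge2$. A splitting would place each extreme ray of the positive semidefinite cone in one of two complementary subspaces. But the rank-one matrices in the cone form a connected spanning set.

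Thus, for $N\ge p$, the only non-degenerate priors with a linear estimator are inverse Wishart, and $\mathsf H$ is scalar. For $N<p$, every such shrinkage rule is also the conditional mean under priors that are nearly singular with respect to the corresponding inverse Wishart law.

### B. On the Dispersion of the Counts

The Conway–Maxwell–Poisson weights are $w_k=\prod_i(k_i!)^{-\nu}$, with $\nu>0$. Stirling's formula gives $\log L_{e_i}(t)\sim\nu t^{1/\nu}$. By Theorem 2(c), this channel is rigid if and only if $\nu\le2$.

Taking $N$ samples replaces $L$ by $L^N$ and multiplies each integral $J$ by $N$. So, in contrast with Corollary 1, no fixed number of samples restores rigidity when $\nu>2$.

### C. Comparison to the Poisson and Gaussian Cases

Equation (7) accounts for the contrast observed in [1]. In standard Gaussian noise $\mathsf V(x)=\mathsf I$, and (7) asks only that $\mathsf H$ be symmetric. In Poisson noise $\mathsf V(x)$ ranges over all positive diagonal matrices, so $\mathsf H$ is diagonal.

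Theorem 3 also settles the case of a thin intensity matrix raised in [1], for positive intensities. On a slice, $U_i=\exp(x_{0,i}+b_i\cdot\eta)$, where $b_i$ is the $i$-th column of $\mathsf B$. Distinct exponentials are linearly independent. So the slice is flat exactly when $\mathsf B$ has $d$ distinct non-zero columns. Therefore (1) holds if and only if each intensity is either constant or a fixed multiple of one member of a family of independent gamma variables.

### D. Cases Not Covered

Condition (3) cannot simply be dropped from Theorem 2(c). Take $w_k=(k_1!k_2!)^{-3}$, except that $w_{(j,j)}=w_{(j,2j)}=1/j!$. Both axis integrals converge, yet the channel is rigid by (a). We do not have an exact criterion for all weights, or for all supports.

We also do not determine which slopes are realizable in flexible channels. They need not have the form (2). For example, take the normal family with $Y=(Z,Z^2)$, which has no non-trivial splitting. Let the variance be $1$ and let the mean have law $\mathcal N(0,h/(1-h))$, where $0<h<1$. This prior is non-degenerate, and $\mathbb E[U|Y]=(hZ,\ h^2Z^2+h+1)$.

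## Appendix: Proof of Theorem 3

Suppose that (1) holds. The channel is determining, so (5) vanishes on $\mathcal M$ and (6) holds. Let $d$ be the rank of $\mathsf H$, and write $\mathsf H=\mathsf A\mathsf B$, where $\mathsf A$ and $\mathsf B^T$ are $n\times d$ matrices of rank $d$.

Multiplying (6) on the left by vectors orthogonal to the range of $\mathsf A$ shows that $\rho$ is concentrated on

$$\mathcal Z=(\nabla\psi)^{-1}\big(\mathcal M\cap(c+\operatorname{range}\mathsf A)\big).$$

This is a connected $d$-dimensional manifold, closed in $\Theta$. If $d=0$, the prior is a point mass, so assume $d\ge1$.

Every $w$ in the range of $\mathsf B^T$ equals $\mathsf H^Tv$ for some $v$. Then (6) gives

$$\partial_w\rho=-v\cdot(\nabla\psi-c)\rho.$$

Locally, a smooth positive integrating factor makes $\rho$ invariant under translations along $w$. Hence, if $x_0\in\Theta$ lies in the support of $\rho$, so does the whole slice $\Theta_0=\Theta\cap(x_0+\operatorname{range}\mathsf B^T)$.

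It follows that $\Theta_0\subset\mathcal Z$. Both manifolds have dimension $d$, so $\Theta_0$ is open and closed in $\mathcal Z$. Thus $\Theta_0=\mathcal Z$. The slice is therefore flat and is the support of the prior in $\Theta$.

For the reduced channel, (1) holds with slope $\mathsf B\mathsf A$ and intercept $\mathsf Bc$. Its function (5), denoted by $\tilde F$, satisfies

$$e^{x_0\cdot y}\tilde F(\mathsf By)=\mathsf BF(y).$$

So $\tilde F$ vanishes on the reduced mean domain $\mathsf B\mathcal M$. The prior of $\eta$ has full support and is therefore non-degenerate. By Lemma 1, it is a product conjugate prior.

Conversely, let $\Theta_0$ be flat, and let $E$ be a $d$-dimensional affine subspace containing $\nabla\psi(\Theta_0)$. The set $\mathsf B\nabla\psi(\Theta_0)$ is open in $\mathbb R^d$, so $\mathsf B$ is injective on $E$. Hence $U$ is an affine function of $\mathsf BU$. The posterior depends on $Y$ only through $\mathsf BY$, and under a product conjugate prior $\mathbb E[\mathsf BU|\mathsf BY]$ is affine. This gives (1). ∎
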